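\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\sF}{\mathscr F}
\newcommand{\sP}{\mathscr P}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[A short proof of effective filtering]{A short proof of effective filtering for multiscale systems driven by L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification:} 60G35; 60H10, 37D10, 60G51.}
\thanks{{\it Keywords:} Slow-fast systems; L\'evy noise; random invariant manifolds; reduced filters.}

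\begin{document}

\begin{abstract}
We give a short proof of Qiao's theorem that the filter of a slow-fast system driven by L\'evy processes is approximated by the filter of its reduction to a random invariant manifold. As in that theorem, the system is finite dimensional with a spectral gap, the nonlinearities and the sensor function are bounded and Lipschitz, and the fast noise is $\alpha$-stable with $1<\alpha<2$. We obtain the manifold as the zero set of an explicit function, and compare the filters by one identity and Pinsker's inequality. Only the first moment of the stable noise is needed. In the bound for the $p$-th moment of the error, the term $\e^{1/4}$ improves to $\e^{1/2}$, where $\e$ is the ratio of the time scales. For correlated observation noise the reduced likelihood may be anticipating; we define it by substitution and prove the same bound.
\end{abstract}

\maketitle

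\section{Introduction}

On a probability space $(\Omega,\sF,\mQ)$, let $z=(u,v)$ be the $\mR^n\times\mR^m$-valued solution of
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\dif u_t&=\e^{-1}\big(Au_t+U(z_t)\big)\dif t+\sigma_1\e^{-1/\alpha}\dif L^{\alpha\pm}_t,\\
\dif v_t&=\big(Bv_t+V(z_t)\big)\dif t+\sigma_2\,\dif L^\pm_t
\end{aligned}
\right.
\end{equation}
that starts at a given point $(u_0,v_0)$. Here $L^{\alpha\pm}$ is a two-sided symmetric $\alpha$-stable process with $1<\alpha<2$, and $L^\pm$ is an independent two-sided L\'evy process. The matrices $A,B$ and the functions $U,V$ satisfy the hypotheses of Subsection~\ref{hyp}, the intensities $\sigma_1,\sigma_2$ are nonzero, and $\e>0$ is small.

The fast variable $u$ can be eliminated by restricting \eqref{sys} to a random invariant manifold. For Gaussian noise, such manifolds were constructed by Schmalfu{\ss} and Schneider \cite{Sch} and by Fu, Liu and Duan \cite{Fu}. If $z$ is seen only through noisy observations, one wants to know whether the filter $\tilde\Pi^\e_t$ of the reduced system is close to the true filter $\Pi^\e_t$. This question was treated in \cite{QZD} for Brownian noise, in \cite{ZQD} for stable noise, and in \cite{QH} in Hilbert spaces. For \eqref{sys}, the main theorem of Qiao \cite[Theorem 4.1]{Q} asserts that
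\begin{equation}\label{old}
\mE|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|^p\leq\frac{C\|\Phi\|_{\mathcal C^1_b}^p}{(1-q)^p}\Big(e^{-4p\mu t/\e}+\frac{\e}{4\mu p}\Big)^{1/4}
\end{equation}
for $t\in[0,T]$, $p>1$ and $0<\e\leq\e_0$. The constants $\mu$, $q$ and $\e_0$ are defined in Subsection~\ref{hyp}.

In this paper we prove \eqref{old}, together with the reduction theorem \cite[Theorem 3.3]{Q} on which it rests. The manifold and the reduced solution are those of \cite{Q}. The last factor in \eqref{old} is improved to $e^{-p\mu t/\e}+\e^{1/2}$.

Let us compare the methods. In \cite{Q}, the manifold and the reduced solution come from two contraction arguments, in two weighted spaces of paths. The filters are then compared through negative moments of a normalizing constant and high moments of the difference of the unnormalized filters. These two estimates are taken from \cite{QH}. The version written out in \cite[Section 4]{ZQD} combines It\^o's formula with the inequalities of H\"older, Burkholder--Davis--Gundy and Gronwall. We replace these steps by two observations.

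First, \eqref{sys} can be solved backward in time and $U$ is bounded. Hence the manifold is the zero set of a function on $\mR^n\times\mR^m$ that can be written down at once. Brouwer's theorem gives a zero over each slow coordinate, and a single estimate on finite intervals gives both the Lipschitz property and exponential tracking. No space of paths is introduced.

Second, if the difference of the filters is normalized by the likelihood of the \emph{true} signal, the denominator is absorbed by the change of measure. What remains is the $L^1$ distance of a likelihood ratio from $1$, which Pinsker's inequality bounds in one line.

The proof also settles two points that need care in \cite{Q}. The argument there passes through the moment of order $8p$ of the tracking constant. This constant contains an $\alpha$-stable vector, so that moment is infinite; we use only its mean. Moreover, the initial value of the reduced solution is determined using the future of the signal noise. This is harmless for independent observation noise. For correlated noise, which \cite{Q} allows, the reduced likelihood needs a definition and a short additional argument. Both are given in Subsection~\ref{corr}.

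Several ingredients are borrowed. Our defining function is the fast component of the linearizing map used by Palmer \cite{Pa}. The two convolution bounds in Lemma~\ref{two} are the usual Lyapunov--Perron bounds, also used in \cite{Q}. Matching slow coordinates at a large time and passing to the limit is familiar from the theory of inertial manifolds, as are topological existence arguments; see \cite{MS} and \cite[Section 2.7]{Ze}. Comparison of conditional laws through the $L^1$ distance of likelihoods is a standard device (cf.\ \cite{CFN,Sp}), and relative entropy bounds for filters appear in \cite{COC}. Our contribution is the short proof obtained by combining these ideas.

Section~\ref{pre} fixes the noise and quotes two classical inequalities. The reduction is proved in Section~\ref{red} and the filtering theorem in Section~\ref{fil}. Section~\ref{con} comments on the scope of the method. Constants denoted by $C$ may depend on the coefficients, the noise, $(u_0,v_0)$, $\mu$, $\e_0$, $p$ and $T$, but never on $\e$, $t$ or $\Phi$. We write $|z|=|u|+|v|$ and usually omit the index $\e$.

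\section{Preliminaries}\label{pre}

\subsection{The noise and its shift}
We realize $(L^{\alpha\pm},L^\pm)$ as the coordinate process on the c\`adl\`ag paths $\omega:\mR\to\mR^{n+m}$ with $\omega(0)=0$. Its increments are stationary and independent on the whole line, so the shifts $\theta_t\omega=\omega(t+\cdot)-\omega(t)$ preserve $\mQ$. The $\sigma$-field of the past is
\[
\sP:=\sigma(L^{\alpha\pm}_s,L^\pm_s:s\leq0).
\]
Since $\alpha>1$, the law of large numbers gives $|L^{\alpha\pm}_s|=O(|s|)$ as $s\to-\infty$, almost surely. This event is shift invariant and belongs to $\sP$, and we restrict $\Omega$ to it.

\subsection{Two classical inequalities}
Pinsker's inequality \cite[Lemma 2.5]{Ts} says that if $\Lambda>0$ and $\mE\Lambda=1$, then
\begin{equation}\label{pinsker}
\big(\mE|\Lambda-1|\big)^2\leq-2\,\mE\log\Lambda .
\end{equation}

For correlated noise only, we need Kolmogorov's criterion (\cite[Chapter I, Theorem 2.1]{RY} and its proof, after rescaling). Let $f$ be a real random field on $\mR^m$ such that $\|f(y)-f(y')\|_{L^k}\leq c|y-y'|$ for some $k>m$ and all $y,y'$. Then $f$ has a continuous version, and for all $y_0\in\mR^m$ and $r>0$,
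\begin{equation}\label{kol}
\mE\sup_{|y-y_0|\leq r}|f(y)-f(y_0)|\leq C_{m,k}\,c\,r .
\end{equation}

\section{The reduced system on a random invariant manifold}\label{red}

\subsection{Hypotheses and the flow}\label{hyp}
We work under the hypotheses of \cite{Q}.
\begin{itemize}
\item[$(\mathbf H_1)$] For some $\gamma_1>0$, $\langle Ax,x\rangle\leq-\gamma_1|x|^2$ on $\mR^n$.
\item[$(\mathbf H_2)$] For some $\gamma_2,\gamma_3\geq0$, $\|e^{Bt}\|\leq e^{-\gamma_2t}$ if $t\leq0$, and $\|e^{Bt}\|\leq e^{-\gamma_3t}$ if $t>0$.
\item[$(\mathbf H_3)$] $U$ and $V$ are Lipschitz with constant $L$.
\item[$(\mathbf H_4)$] $\gamma_1>L$.
\item[$(\mathbf H_5)$] $M_U:=\sup|U|$ and $M_V:=\sup|V|$ are finite.
\end{itemize}
By $(\mathbf H_1)$, $\|e^{At}\|\leq e^{-\gamma_1t}$ for $t\geq0$. Fix $0<\mu<\gamma_1-L$ and put
\[
\lambda:=\frac\mu\e,\qquad q_1:=\frac{L}{\gamma_1-\mu},\qquad q_2:=\frac{\e L}{\mu-\e\gamma_2},\qquad q:=q_1+q_2 .
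\]
Let $\e_0>0$ be any number such that
\begin{equation}\label{gap}
\mu>\e\gamma_2\quad\text{and}\quad q<1
\end{equation}
hold at $\e=\e_0$. We always assume $0<\e\leq\e_0$. Then \eqref{gap} holds, and $(1-q)^{-1}$ is bounded uniformly in $\e$.

The noise in \eqref{sys} is additive and the drift is Lipschitz. So for every $\omega$ and $z_0$, Picard iteration gives a unique solution $z_t=\Psi(t,\omega)z_0$, defined for \emph{all} $t\in\mR$. It is continuous in $z_0$, measurable in $(t,\omega)$, and $\sP$-measurable for $t\leq0$. By uniqueness, $\Psi(t+r,\omega)=\Psi(r,\theta_t\omega)\Psi(t,\omega)$.

We also use the $\sP$-measurable vector
\begin{equation}\label{zeta}
\zeta:=\sigma_1A\int_{-\infty}^0e^{-As}\,\e^{-1/\alpha}L^{\alpha\pm}_{\e s}\,\dif s .
\end{equation}
It is $\sigma_1\e^{-1/\alpha}\int_{-\infty}^0e^{-Ar/\e}\dif L^{\alpha\pm}_r$, integrated by parts. Thus $\zeta_t:=\zeta(\theta_t\omega)$ is the stationary solution of $\dif\zeta_t=\e^{-1}A\zeta_t\,\dif t+\sigma_1\e^{-1/\alpha}\dif L^{\alpha\pm}_t$. By self-similarity the law of $\zeta$ does not depend on $\e$, and $\mE|\zeta|<\infty$ because $\alpha>1$.

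\subsection{The invariant manifold}
All the estimates of this section come from the following lemma.

\begin{lemma}\label{two}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$. Let $z,z'$ solve \eqref{sys} for the same $\omega$, let $s\leq\tau$, and put
\[
X_t=e^{\lambda t}|u_t-u'_t|,\qquad Y_t=e^{\lambda t}|v_t-v'_t|,\qquad S=\max_{s\leq t\leq\tau}(X_t+Y_t).
\]
Then for $s\leq t\leq\tau$,
\[
X_t\leq X_s+q_1S,\qquad Y_t\leq Y_\tau+q_2S,\qquad S\leq\frac{X_s+Y_\tau}{1-q}.
\]
\end{lemma}

\begin{proof}
The noise cancels in $z-z'$. Variation of constants, forward from $s$ for $u-u'$ and backward from $\tau$ for $v-v'$, gives
\begin{align*}
X_t&\leq X_s+\frac{LS}{\e}\int_s^te^{-(\gamma_1-\mu)(t-r)/\e}\dif r\leq X_s+q_1S,\\
Y_t&\leq Y_\tau+LS\int_t^\tau e^{-(\lambda-\gamma_2)(r-t)}\dif r\leq Y_\tau+q_2S .
\end{align*}
Adding and maximizing over $t$ yields $S\leq X_s+Y_\tau+qS$.
\end{proof}

For any point $z_0=(u_0,v_0)$, define
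\begin{equation}\label{P}
P(\omega,z_0):=u_0-\zeta(\omega)-\frac1\e\int_{-\infty}^0e^{-Ar/\e}\,U\big(\Psi(r,\omega)z_0\big)\dif r,
\end{equation}
and let
\[
\cM(\omega):=\{z_0:P(\omega,z_0)=0\}.
\]
The last term of \eqref{P} has norm at most $K:=M_U/\gamma_1$. The function $P$ is $\sP$-measurable in $\omega$ and, by dominated convergence, continuous in $z_0$.

\begin{theorem}\label{man}
Assume $(\mathbf H_1)$--$(\mathbf H_5)$ and $0<\e\leq\e_0$. Then $\Psi(t,\omega)\cM(\omega)=\cM(\theta_t\omega)$ for all $t\in\mR$. Moreover, $\cM(\omega)=\{(G(\omega,y),y):y\in\mR^m\}$, where $G$ is $\sP$-measurable in $\omega$ and Lipschitz in $y$ with constant $q_1/(1-q)$.
\end{theorem}

\begin{proof}
Along any solution,
\[
P(\theta_t\omega,z_t)=(u_t-\zeta_t)-\frac1\e\int_{-\infty}^te^{A(t-r)/\e}U(z_r)\dif r .
\]
Both terms on the right solve $\e\dot x=Ax+U(z_t)$. Hence $P(\theta_t\omega,z_t)=e^{At/\e}P(\omega,z_0)$, which proves invariance. In particular, a solution on $\cM$ satisfies
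\begin{equation}\label{tube}
|u_t-\zeta_t|\leq K,\qquad t\in\mR .
\end{equation}

For fixed $y$, the continuous map $x\mapsto x-P(\omega,(x,y))$ takes its values in the closed ball of radius $K$ about $\zeta(\omega)$. By Brouwer's theorem it has a fixed point $x$, and then $(x,y)\in\cM(\omega)$.

If $z,z'$ both lie on $\cM$, then $X_s\leq2Ke^{\lambda s}\to0$ as $s\to-\infty$, by \eqref{tube}. Lemma~\ref{two} therefore gives
\begin{equation}\label{pair}
|u_0-u_0'|\leq\frac{q_1}{1-q}|v_0-v_0'|,\qquad
|z_0-z_0'|\leq\frac{e^{\lambda\tau}}{1-q}|v_\tau-v'_\tau|\quad(\tau\geq0).
\end{equation}
By the first inequality, $x=:G(\omega,y)$ is unique and is Lipschitz in $y$. Finally, for each nonempty compact set $\Gamma\subset\mR^n$,
\[
\{G(\cdot,y)\in\Gamma\}=\Big\{\inf_{x\in\Gamma}|P(\cdot,(x,y))|=0\Big\}\in\sP,
\]
since the infimum may be taken over a countable dense subset.
\end{proof}

\subsection{The reduced system}
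By Theorem~\ref{man}, the solutions of \eqref{sys} on $\cM$ are the solutions of the $m$-dimensional Lipschitz system
\begin{equation}\label{reduced}
\tilde u_t=G(\theta_t\omega,\tilde v_t),\qquad
\dif\tilde v_t=\big(B\tilde v_t+V(\tilde u_t,\tilde v_t)\big)\dif t+\sigma_2\,\dif L^\pm_t .
\end{equation}
From now on $z$ is the solution of \eqref{sys} with the given initial point $(u_0,v_0)$, and
\[
R:=|u_0-\zeta|+M_U/\gamma_1 .
\]
This variable is $\sP$-measurable, and its mean is finite and independent of $\e$.

\begin{theorem}\label{track}
Assume $(\mathbf H_1)$--$(\mathbf H_5)$ and $0<\e\leq\e_0$. For each $\omega$, exactly one solution $\tilde z$ of \eqref{reduced} satisfies $|z_t-\tilde z_t|=O(e^{-\lambda t})$ as $t\to\infty$. It is measurable in $\omega$, and
\begin{equation}\label{est}
|z_t-\tilde z_t|\leq\frac{R\,e^{-\lambda t}}{1-q}\quad(t\geq0),\qquad |v_0-\tilde v_0|\leq\frac{q_2R}{1-q}.
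\end{equation}
\end{theorem}

\begin{proof}
For $j\in\mathbb N$, let $z^j$ be the solution that passes through $(G(\theta_j\omega,v_j),v_j)$ at time $j$. It lies on $\cM$ and is measurable in $\omega$. Apply Lemma~\ref{two} to $z$ and $z^j$ on $[0,j]$. Here $Y_j=0$, and $X_0\leq R$ by \eqref{tube}. So $z^j$ satisfies \eqref{est} for $0\leq t\leq j$.

The inequalities \eqref{gap} are strict, so they persist for some $\mu'<\mu$. Since $\cM$ does not depend on $\mu$, \eqref{pair} also holds with the corresponding $\lambda'<\lambda$ and $q'<1$. Thus every solution $z'$ on $\cM$ satisfies
\[
|z^j_0-z'_0|\leq\frac{e^{\lambda'j}}{1-q'}|v_j-v'_j| .
\]
For $z'=z^k$, the right side is $O(e^{-(\lambda-\lambda')j})$ uniformly in $k\geq j$. Hence $z^j_0$ converges to a point $\tilde z_0\in\cM(\omega)$, measurable in $\omega$, and \eqref{est} passes to the limit. If $z'$ is any solution on $\cM$ with $|z_t-z'_t|=O(e^{-\lambda t})$, the same inequality gives $z^j_0\to z'_0$, so $z'=\tilde z$.
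\end{proof}

\begin{remark}
Let $\varsigma$ be the stationary solution of the linear slow equation used in \cite{Q}. After $\zeta$ and $\varsigma$ are added back, the first line of the integral equation in \cite[Lemma 3.1]{Q} says that $P=0$. So $\cM$ is the manifold of \cite{Q}, with $G(\omega,y)=F^\e(\omega,y-\varsigma)+\zeta$ in the notation used there. By uniqueness, $\tilde z$ is the reduced solution of \cite{Q}. The estimate of \cite[Theorem 3.3]{Q} is the first inequality of \eqref{est}, with $R$ replaced by the larger quantity $2(|u_0-\zeta|+|v_0-\varsigma|)+2M_U/\gamma_1+M_V/\gamma_2$.
\end{remark}

\section{The approximate filter on the invariant manifold}\label{fil}

\subsection{The two filtering problems}\label{prob}
Enlarge the probability space so that it carries an $l$-dimensional Brownian motion $W$, and let the observation be
\[
w_t=W_t+\int_0^tH(z_s)\dif s,\qquad t\in[0,T].
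\]
We assume:
\begin{itemize}
\item[$(\mathbf H_6)$] $H$ is bounded and Lipschitz.
\end{itemize}
We make the usual conventions explicit. The process $W$ is a Brownian motion for a complete right-continuous filtration $(\sF_t)_{t\geq0}$, where $\sF_t$ contains the signal noise on $(-\infty,t]$. Also, $(L^{\alpha\pm}_t,L^\pm_t,W_t)_{t\geq0}$ is independent of $\sP$. This covers an independent $W$, as well as a $W$ that forms a L\'evy process jointly with the signal noise, with any correlation. Remark~\ref{past} shows that the convention about $\sP$ can be dropped.

Let $\cW_t$ be the completed $\sigma$-field generated by $(w_s)_{s\leq t}$. For an adapted solution $z'$ of \eqref{sys}, write
\begin{equation}\label{chi}
\chi_t[z']:=\exp\Big\{\int_0^tH(z'_s)\dif w_s-\frac12\int_0^t|H(z'_s)|^2\dif s\Big\}.
\end{equation}
Put $\chi_t:=\chi_t[z]$. As $H$ is bounded, $\chi^{-1}$ is a $\mQ$-martingale. So $\dif\mQ^\e:=\chi_T^{-1}\dif\mQ$ is a probability measure, whose expectation we denote by $\mE^\e$. For $\sF_t$-measurable integrable $Z$, Bayes' formula reads
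\begin{equation}\label{bayes}
\mE[Z\,|\,\cW_t]=\frac{\mE^\e[Z\chi_t\,|\,\cW_t]}{\mE^\e[\chi_t\,|\,\cW_t]} .
\end{equation}
With $\tilde\chi_t:=\chi_t[\tilde z]$, the true filter and the reduced filter are
\[
\Pi^\e_t(\Phi):=\mE[\Phi(z_t)\,|\,\cW_t],\qquad
\tilde\Pi^\e_t(\Phi):=\frac{\mE^\e[\Phi(\tilde z_t)\tilde\chi_t\,|\,\cW_t]}{\mE^\e[\tilde\chi_t\,|\,\cW_t]} .
\]

If $W$ is independent of the signal noise, we take the filtration generated by $W$ with the whole signal noise placed in $\sF_0$. Then $\tilde z$ is adapted. If $\tilde z$ is not adapted, the It\^o integral in $\chi_t[\tilde z]$ is not available. In that case $\tilde\chi_t$ is defined by substituting the initial value $\tilde v_0$ after integration; see Subsection~\ref{corr}.

\subsection{The relation between the filters}
We use the norm $\|\Phi\|_{\mathcal C^1_b}=\|\Phi\|_\infty+\|\nabla\Phi\|_\infty$.

\begin{theorem}\label{main}
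Assume $(\mathbf H_1)$--$(\mathbf H_6)$ in the setting of Subsection~\ref{prob}, and let $p\geq1$. There is a constant $C$ such that for $0<\e\leq\e_0$, $t\in[0,T]$ and $\Phi\in\mathcal C^1_b(\mR^n\times\mR^m)$,
\begin{equation}\label{new}
\mE|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|^p\leq\frac{C\|\Phi\|^p_{\mathcal C^1_b}}{(1-q)^p}\Big(e^{-p\mu t/\e}+\e^{1/2}\Big).
\end{equation}
In particular, \eqref{old} holds. If $W$ is independent of the signal noise, $C$ does not depend on $T$.
\end{theorem}

\begin{proof}
We may assume $\|\Phi\|_{\mathcal C^1_b}=1$. Fix $t$ and put $\Lambda:=\tilde\chi_t/\chi_t$.

{\it Step 1: the likelihood ratio is close to $1$.} We claim that there is an $\sF_t$-measurable $N$ with
\begin{equation}\label{N}
|\Lambda-1|\leq N,\qquad \mE N\leq C\e^{1/2}.
\end{equation}
Let $z'$ be an adapted solution and $D_s=H(z'_s)-H(z_s)$. Inserting $\dif w=\dif W+H(z)\dif s$ in \eqref{chi} gives
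\begin{equation}\label{ratio}
\frac{\chi_t[z']}{\chi_t}=\exp\Big\{\int_0^tD_s\,\dif W_s-\frac12\int_0^t|D_s|^2\dif s\Big\}.
\end{equation}
This has mean $1$ because $D$ is bounded. So \eqref{pinsker} yields
\begin{equation}\label{L1}
\Big(\mE\Big|\frac{\chi_t[z']}{\chi_t}-1\Big|\Big)^2\leq\mE\int_0^t|D_s|^2\dif s\leq2\|H\|_\infty\|H\|_{Lip}\int_0^t\mE|z_s-z'_s|\,\dif s .
\end{equation}
If $\tilde z$ is adapted, take $z'=\tilde z$. By \eqref{est} the last integral is at most $\e\,\mE R/(\mu(1-q))$. Thus \eqref{N} holds with $N=|\Lambda-1|$ and a constant independent of $T$. If $\tilde z$ is not adapted, \eqref{N} is Lemma~\ref{anti} below.

{\it Step 2: comparison of the filters.} Write $\pi=\tilde\Pi^\e_t(\Phi)$. It is $\cW_t$-measurable, $|\pi|\leq1$, and by definition $\mE^\e[(\Phi(\tilde z_t)-\pi)\Lambda\chi_t\,|\,\cW_t]=0$. Therefore
\[
\mE^\e\big[(\Phi(z_t)-\pi)\chi_t\,\big|\,\cW_t\big]
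=\mE^\e\Big[\Big\{\Phi(z_t)-\Phi(\tilde z_t)+(\Phi(\tilde z_t)-\pi)(1-\Lambda)\Big\}\chi_t\,\Big|\,\cW_t\Big].
\]
By \eqref{est} and \eqref{N}, the expression in braces is bounded in absolute value by the $\sF_t$-measurable variable $Re^{-\lambda t}/(1-q)+2N$. Divide by $\mE^\e[\chi_t\,|\,\cW_t]$ and apply \eqref{bayes}. Since the filters differ by at most $2$ in any case, we obtain
\begin{equation}\label{key}
|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|\leq\frac{e^{-\lambda t}}{1-q}\,\mE[R\,|\,\cW_t]+2\min\big(1,\mE[N\,|\,\cW_t]\big).
\end{equation}
The observation is a function of the noises after time $0$, whereas $R$ is $\sP$-measurable. Hence $\mE[R\,|\,\cW_t]=\mE R$. Using $\min(1,x)^p\leq x$, we conclude that
\[
\mE|\Pi^\e_t(\Phi)-\tilde\Pi^\e_t(\Phi)|^p\leq2^{p-1}\Big(\frac{(\mE R)^p\,e^{-p\lambda t}}{(1-q)^p}+2^p\,\mE N\Big).
\]
With \eqref{N}, this proves \eqref{new}. It implies \eqref{old} because $\e^{1/2}\leq\e_0^{1/4}\e^{1/4}$.
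\end{proof}

\subsection{Correlated noise}\label{corr}
It remains to define $\tilde\chi_t$ and prove \eqref{N} when $\tilde z$ is not adapted. For $y\in\mR^m$, let $z^y$ be the solution that starts at $(G(\omega,y),y)$. It is adapted, since $G$ is $\sP$-measurable. Gronwall's inequality applied to \eqref{reduced} gives
\begin{equation}\label{lip}
|z^y_s-z^{y'}_s|\leq C|y-y'|,\qquad 0\leq s\leq T.
\end{equation}
Put $\Lambda(y):=\chi_t[z^y]/\chi_t$ and $k:=m+1$. By \eqref{ratio}, \eqref{lip}, $(\mathbf H_6)$ and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{mom}
\|\log\Lambda(y)-\log\Lambda(y')\|_{L^{2k}}\leq C|y-y'|,\qquad\|\Lambda(y)\|_{L^{2k}}\leq C .
\end{equation}
So we may choose $\log\Lambda(y)$ continuous in $y$. Since $\tilde z=z^{\tilde v_0}$, we define
\[
\tilde\chi_t:=\chi_t[z^y]\big|_{y=\tilde v_0}=\chi_t\,\Lambda(\tilde v_0).
\]
This is the customary treatment of an anticipating initial value (cf.\ \cite[Chapter 3]{Nu}). It agrees with \eqref{chi} when $\tilde v_0$ is $\sF_0$-measurable, as one sees by approximating $\tilde v_0$ with simple random vectors.

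\begin{lemma}\label{anti}
Under the assumptions of Theorem~\ref{main}, \eqref{N} holds for $\Lambda=\Lambda(\tilde v_0)$.
\end{lemma}

\begin{proof}
By \eqref{est}, $|\tilde v_0-v_0|\leq c\e R$ with $c$ independent of $\e$. So $|\Lambda-1|$ is at most the $\sF_t$-measurable variable
\[
N:=|\Lambda(v_0)-1|+\sup_{|y-v_0|\leq c\e R}|\Lambda(y)-\Lambda(v_0)| .
\]
By \eqref{est} and \eqref{lip}, $|z_s-z_s^{v_0}|\leq CR(e^{-\lambda s}+\e)$ on $[0,T]$. Thus \eqref{L1} bounds the mean of the first term by $C\e^{1/2}$.

For the second term, condition on an event $E_j=\{j\leq R<j+1\}\in\sF_0$ of positive probability. Then $W$ is still a Brownian motion, so \eqref{mom} holds with the same constants. Since $|e^a-e^b|\leq(e^a+e^b)|a-b|$, it follows that $\|\Lambda(y)-\Lambda(y')\|_{L^k}\leq C|y-y'|$ under $\mQ(\cdot\,|\,E_j)$. By \eqref{kol}, the second term has mean at most
\[
\sum_{j\geq0}\mQ(E_j)\,C\e(j+1)\leq C\e(\mE R+1).\qedhere
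\]
\end{proof}

\begin{remark}
The bound $|z_s-z^{v_0}_s|\leq CR(e^{-\lambda s}+\e)$ can replace \eqref{est} in the proof of Theorem~\ref{main}. So \eqref{new} also holds, with $C$ depending on $T$, for the filter built from $z^{v_0}$. This is the solution of \eqref{reduced} started at $v_0$, and it requires no knowledge of the future noise.
\end{remark}

\begin{remark}\label{past}
Independence from $\sP$ was used only to evaluate $\mE[R\,|\,\cW_t]$ in \eqref{key}, where a bound in $L^p$ suffices. Such a bound holds without it. Indeed, $\mQ^\e=\mQ$ on $\sF_0$, and by Girsanov's theorem $w$ is independent of $\sF_0$ under $\mQ^\e$. Take $1<r<\alpha$, so that $\|R\|_{L^r}<\infty$ by \eqref{zeta}, and let $r'$ be the conjugate exponent. Then \eqref{bayes} and the inequalities of H\"older and Jensen give
\[
\mE[R\,|\,\cW_t]\leq\|R\|_{L^r}\,\mE^\e[\chi_t^{r'}\,|\,\cW_t]^{1/r'}\,\mE^\e[\chi_t^{-1}\,|\,\cW_t].
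\]
Since $H$ is bounded, every moment of the right side is bounded uniformly in $\e$ and $t\leq T$.
\end{remark}

\section{Conclusions}\label{con}

For independent observation noise, the filtering theorem of \cite{Q} follows from the explicit function \eqref{P}, Lemma~\ref{two}, Brouwer's theorem and Pinsker's inequality. Correlated noise requires Lemma~\ref{anti} in addition. The proof does not use the bound on $V$, the second inequality in $(\mathbf H_2)$, any moment of $L^\pm$, or a stationary solution of the linear slow equation. It does use the boundedness of $U$ and finite dimension, so it does not cover the Hilbert space setting of \cite{QH}.

\end{document}
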